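# Univalent Parametricity without Univalence, One Universe at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Univalent parametricity transports programs and proofs across type equivalences, but its abstraction theorem assumes the univalence axiom. Later work avoids the axiom only by limiting the use of universes. We show that function extensionality suffices for statements that stay in the universe of the types being exchanged. Fix $n$, and take predicative Martin-Löf type theory with inductive families, function extensionality, and a universe hierarchy that is cumulative up to $\mathsf U_n$. Consider any type in $\mathsf U_n$ whose free variables range over types in $\mathsf U_n$, or over $\mathsf U_n$-valued families on such types. We show that it is provably invariant under equivalences of those families. The type may quantify over lower universes and may be computed by large elimination. White box and black box fundamental properties follow, with identity extension. Function extensionality is necessary, and the same statement for types in $\mathsf U_{n+1}$ implies univalence. The proof is semantic and is carried out in ZFC with inaccessible cardinals. It does not yield a structural translation, and for $n\ge1$ we show that none of the usual form exists.

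## 1 Introduction

A library written for unary numbers ought to be usable with binary numbers. Tabareau, Tanter and Sozeau [16], hereafter TTS, turn this expectation into a theorem. They refine the parametricity translation [4] so that related types are equivalent, and prove that every term of $\mathrm{CC}_\omega$ is related to itself. Related inputs therefore give equivalent statements, and proofs can be carried across these equivalences.

**The Cost of Transport.** This abstraction theorem holds in a target theory with univalence. A user who assumes uniqueness of identity proofs (UIP) cannot adopt that axiom. Some restriction is then unavoidable, since transporting the statement $X=\mathbb N$ along an equivalence produces an equality of types. But for $X:\mathsf U_n$, that statement lives in $\mathsf U_{n+1}$. It leaves open whether univalence is needed for statements in $\mathsf U_n$ itself.

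**Avoiding Univalence.** Two partial answers are known. Trocq [8] tracks how much structure each relation needs, and often dispenses with the axiom. It falls back on univalence when a universe must itself carry a one-to-one relation, as happens when one wants an equivalence between types that quantify over $\mathsf U_0$. Bocquet [5] proves invariance without univalence for a type variable that has no code in any universe. Such a variable cannot be the starting value of a recursion into a universe.

**Stratified Parametricity.** We treat quantification over lower universes and type-level computation together. We relate the elements of a universe in three ways:

- below $\mathsf U_n$, by identifications;
- in $\mathsf U_n$, by equivalences;
- above $\mathsf U_n$, by arbitrary relations.

The difficulty is to reconcile these choices with judgmental equality. We do so by placing the relations in a topos with univalent universes, while keeping each of them equivalent to a syntactic type. The result is that induction on equivalences is admissible for statements in $\mathsf U_n$, with function extensionality as the only axiom (Theorem 3.1).

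The statement to be transported must be predicative, must not use cumulativity above $\mathsf U_n$, and must have its free variables in an *$n$-signature* (§2.1). The proof being transported is unrestricted.

We first show why a structural translation cannot work (§2), and then state and illustrate the main theorem (§3). We construct the topos (§4) and prove an abstraction theorem, its consequences and its limits (§5). Inductive families are treated in §6. We discuss related work in §7 and conclude in §8. Throughout, we work in ZFC with infinitely many inaccessible cardinals.

## 2 A Structural Translation is Not Enough

### 2.1 The Type Theory

Fix $n\ge0$. The theory $\mathrm T_n$ is the generalized algebraic theory of categories with families equipped with the following structure. Its syntax $\mathcal C$ is the initial model.

1. *Universes.* Each type has a level $k\ge n$. For $k\geq n$, the type $\mathsf U_k$ has level $k+1$, and its terms are in natural bijection with the types of level $k$. We leave the bijection implicit.

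2. *Products and sums.* There are $\Pi$- and $\Sigma$-types, at the maximum of the levels of their arguments, and a unit type at each level. All satisfy $\beta$ and $\eta$ judgmentally.

3. *Inductive families.* A *specification* has an index type $I$ and finitely many constructors. Each constructor has an argument type $A$, a map $s:A\to I$, and finitely many recursive premises. Each premise is a family $B$ over $A$ with a map $t:\Pi a.\,B\,a\to I$. These data generate a family $\mu$ over $I$, at the maximum of the levels of $I$, $A$ and $B$, with
$$\mathsf{con}:\Pi a.\,(\Pi b.\,\mu(t\,a\,b))\to\mu(s\,a).$$
It has a dependent eliminator into every level, which computes judgmentally. We display one constructor with one premise, since further ones only repeat the data. Instances include Booleans, $\mathbb N$, W-types, vectors and identity types.

4. *Function extensionality.* A constant asserts that a product of contractible types is contractible.

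5. *Lower universes.* For $k<n$, there is a closed type $\mathsf U_k$ of level $n$, with a lift ${\uparrow}:\mathsf U_k\to\mathsf U_{k+1}$. It has codes for $1,\Pi,\Sigma,\mu$, which $\uparrow$ preserves judgmentally. There is a code in $\mathsf U_{k+1}$ whose iterated lift to $\mathsf U_n$ is $\mathsf U_k$.

The last item is the explicit form [1] of the inclusions $\mathsf U_0\subseteq\dots\subseteq\mathsf U_n$. We write $=$ for identity types and $\equiv$ for judgmental equality, and use the basic results of [17] freely.

An **$n$-signature** is a context in which every entry is either $x:T$ or $X:T\to\mathsf U_n$, with $T:\mathsf U_n$. Taking $T=1$ gives plain type variables. Variables ranging over lower universes, and operators on those universes, are entries of the first kind.

A relation $R$ between $A$ and $A'$ is **one-to-one** if all the types $\Sigma a'.\,R\,a\,a'$ and $\Sigma a.\,R\,a\,a'$ are contractible. It then determines an equivalence $e$ with $R\,a\,a'\simeq(e\,a=a')$.

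### 2.2 The Limits of Structural Translation

When $n\ge1$, the universe $\mathsf U_0$ is one of the types in $\mathsf U_n$, so its own relation has to be one-to-one. This conflicts with the usual clause for functions.

**Proposition 2.1.** *Let $n\ge1$ and $j\geq 0$. In $\mathrm T_n$, even with UIP, there are no closed terms*
$$\mathsf{Eq}:\mathsf U_0\to\mathsf U_0\to\mathsf U_j,\qquad \mathsf{rel}:\Pi A\,A'.\ \mathsf{Eq}\,A\,A'\to A\to A'\to\mathsf U_j,$$
*and $[A]:\mathsf{Eq}\,A\,A$ for $A\in\{1,\,2,\,1\to2\}$, such that $\mathsf{Eq}$ and all the relations $\mathsf{rel}\,w$ are provably one-to-one and*
$$\mathsf{rel}\,[1\to2]\,f\,f'\ \equiv\ \Pi(a\,a':1)(r:\mathsf{rel}\,[1]\,a\,a').\ \mathsf{rel}\,[2]\,(f\,a)\,(f'a').$$

*Proof.* We build a model in sets. A code in the $k$-th universe is a pair $(\alpha,\tau)$, where $\alpha$ is a cardinal below the $k$-th inaccessible and $\tau\in\{0,1\}$ is a tag. Its elements are those of $\alpha$, and lifts are inclusions.

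Interpret each type former and universe by its usual set, identified with its cardinal by a bijection chosen independently of the level. Give it the tag $0$, with one exception. A product over a one-element domain, with codomain $(\alpha,\tau)$, has code $(\alpha,1-\tau)$ if $\alpha\le1$ and code $(\alpha,\tau)$ otherwise. Application in such a product is the identity of $\alpha$. This is a model of $\mathrm T_n$ and UIP.

In this model $1\to2$ and $2$ have the same code. A one-to-one relation between sets has fibers with at most one element, so $[1\to2]=[2]$. Choose $x\in2$ and let $c$ be the code $\mathsf{rel}\,[2]\,x\,x$. The equation says that $c$ is obtained from itself by three products over one-element domains. Since $c$ has at most one element, each product flips the tag. This is a contradiction. ∎

With univalence, the TTS translation supplies such terms.

## 3 Stratified Parametricity in Action

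The equivalences that such a translation would produce exist nonetheless.

**Theorem 3.1 (Equivalence induction).** *Let $\Delta$ be an $n$-signature of $\mathrm T_n$, with $\Delta\vdash T:\mathsf U_n$ and $\Delta\vdash X:T\to\mathsf U_n$. Put*
$$\Delta^+\ :=\ \Delta,\ Y:T\to\mathsf U_n,\ e:\Pi t.\,X\,t\simeq Y\,t,$$
*and let $\iota$ substitute $X$ for $Y$ and the identity equivalences for $e$. For every $\Delta^+\vdash P:\mathsf U_n$, there is a term*
$$\Delta^+\vdash\tau:P[\iota]\simeq P$$
*of $\mathrm T_n$ such that $\mathrm T_n$ proves $\tau[\iota]=\mathrm{id}$.*

In particular, for every closed $P:\mathsf U_n\to\mathsf U_n$, the theory proves
$$\Pi(X\,Y:\mathsf U_n).\ X\simeq Y\to P\,X\simeq P\,Y.$$

For an example with $n=1$, let $\mathsf{CD}(X)$ be the type of pairs of operations $\sup,\inf:\Pi(I:\mathsf U_0).\,(I\to X)\to X$ that satisfy complete distributivity:
$$\inf I\,\big(\lambda i.\,\sup\,(J\,i)\,(f\,i)\big)=\sup\,(\Pi i.\,J\,i)\,\big(\lambda g.\,\inf I\,(\lambda i.\,f\,i\,(g\,i))\big).$$
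Define $\mathsf{Pow}^0X:=X$ and $\mathsf{Pow}^{m+1}X:=\mathsf{Pow}^mX\to\mathsf U_0$ by recursion into $\mathsf U_1$, and let
$$P\,X:=\Pi(m:\mathbb N).\ \mathsf{CD}(\mathsf{Pow}^mX).$$
This type quantifies over $\mathsf U_0$, instantiates that quantifier at a product, and uses a code for $X$. One could transport this particular type by hand. The theorem guarantees the transport from the typing judgment $P:\mathsf U_1\to\mathsf U_1$ alone.

## 4 Relations in a Univalent Topos

A *display map* of $\mathcal C$ is a map isomorphic to a projection $\Gamma.A\to\Gamma$. It is *trivial* if $A$ is provably contractible. A context $K$ is *contractible* if $K\to1$ is trivial.

By the $\eta$-rules, every context is isomorphic to a closed type, and $\mathcal C$ is cartesian closed. Each functor $(-)^\Delta$ preserves display maps and their pullbacks. By function extensionality, it also preserves trivial display maps.

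### 4.1 Spaces of Closed Terms

**Lemma 4.1.** *There is a functor $G:\mathcal C\to\mathbf{sSet}$, with vertices $G_0=\mathcal C(1,-)$, that preserves the terminal object and pullbacks of display maps. It sends display maps to Kan fibrations, and trivial display maps to trivial Kan fibrations.*

*Proof.* Let $\mathcal M$ be the category of functors $\mathcal C\to\mathbf{Set}$ that preserve the terminal object and pullbacks of display maps. It is locally finitely presentable. The functors $h^\Gamma=\mathcal C(\Gamma,-)$ are finitely presentable, $h^1$ is initial, and $h$ turns pullbacks of display maps into pushouts.

Let $J$ be the set of maps $h^\Gamma\to h^{\Gamma.A}$ induced by trivial display maps. In simplicial objects of $\mathcal M$, apply the small object argument to the pushout products of maps in $J$ with $\partial\Delta^m\to\Delta^m$, for $m\ge1$. Let $G$ be the middle object in the resulting factorization of the map from the initial to the terminal object.

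In degree $p$, each generating map is a finite composite of pushouts of maps in $J$, one for each $p$-simplex of $\Delta^m$ outside the boundary. So each $G_p$ is a $J$-cell complex, and $G_0=h^1$.

By construction, $G$ sends a trivial display map to a map with the right lifting property against $\partial\Delta^m\to\Delta^m$ for $m\ge1$. This holds for $m=0$ too, because a trivial display map has a section.

We claim that each $G_p$ is a filtered colimit of functors $h^K$ with $K$ contractible. Such objects are closed under filtered colimits, since the $h^K$ are finitely presentable. They are also closed under pushouts of maps in $J$. Indeed, the attaching map factors through some stage, and the pushout is the colimit of the $h^{K.A}$ over the later stages. The claim follows.

It remains to fill horns. We use induction on their dimension $m$, for all display maps at once. Take a horn $\Lambda^m_v\to G(\Gamma.A)$ over a simplex $\sigma\in G_m(\Gamma)$. By the claim, $\sigma$ comes from a contractible context mapping to $\Gamma$. After pulling back, we may assume that $\Gamma$ is contractible.

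The vertex $v$ of the horn is a closed point $x$ of $\Gamma.A$. Let $K:=\Sigma(y:\Gamma.A).\,x=y$. The point $(x,\mathsf{refl})$ lifts $x$ along the display map $K\to\Gamma.A$. The inclusion $\{v\}\to\Lambda^m_v$ is a composite of pushouts of horn inclusions of dimension less than $m$, so the whole horn lifts to $G(K)$.

Now $K\to\Gamma$ is a display map between contractible contexts, and is therefore trivial. Fill the horn in $G(K)$ over $\sigma$, and project to $G(\Gamma.A)$. ∎

### 4.2 Embedding the Syntax

Enrich $\mathcal C$ in simplicial sets by $\mathbf C(\Delta,\Gamma):=G(\Gamma^\Delta)$. Let $\mathcal E$ be the category of enriched simplicial presheaves on $\mathbf C$, and $\mathsf y$ the Yoneda embedding. We use three facts from Shulman [14, §§5, 6, 8].

- **(S1)** The presheaf topos $\mathcal E$ has a right proper simplicial model structure whose cofibrations are the monomorphisms and whose weak equivalences are objectwise. With fibrations as types, it interprets $\Pi$, $\Sigma$, identity types and function extensionality.
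- **(S2)** The cobar construction is a limit-preserving functor $\mathsf R:\mathcal E\to\mathcal E$ with a natural weak equivalence $X\to\mathsf RX$. It sends objectwise Kan fibrations to fibrations.
- **(S3)** For each sufficiently large inaccessible $\kappa$, a univalent fibration with fibrant base $V$ classifies the $\kappa$-small fibrations, meaning those with fibers of cardinality below $\kappa$. It has *realignment*: a classifying square for the restriction of such a fibration along a monomorphism extends to the whole fibration.

Put $F:=\mathsf R\mathsf y$.

**Proposition 4.2.**

1. *$F$ preserves the terminal object and pullbacks of display maps. It sends display maps to fibrations, and trivial ones to trivial fibrations.*
2. *Application induces a weak equivalence over $F\Gamma$ from $F(\Gamma.\Pi AB)$ to the dependent product of $F(\Gamma.A.B)$ along $F(\Gamma.A)\to F\Gamma$.*
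3. *If $F(\Gamma.A)\to F\Gamma$ has a section, then there is a term $\Gamma\vdash a:A$.*

*Proof.* Part 1 follows from Lemma 4.1, the properties of $(-)^\Delta$, and (S2).

For part 2, both sides are objectwise Kan fibrations over $F\Gamma$. It suffices to compare their fibers over one vertex in each component of each $F\Gamma(\Delta)$. Each component contains the image of a substitution $\Delta\to\Gamma$. Both sides are stable under substitution, so we may assume that this substitution is the identity of $\Gamma$.

The first fiber is then weakly equivalent to the fiber of $\mathbf C(\Gamma,\Gamma.\Pi AB)\to\mathbf C(\Gamma,\Gamma)$ over the identity. That fiber is $G(\Pi_\Gamma\Pi_AB)$.

The second fiber is the space of maps
$$\mathsf y\Gamma\times_{F\Gamma}F(\Gamma.A)\to F(\Gamma.A.B)$$
over $F(\Gamma.A)$. By right properness, the map from $\mathsf y(\Gamma.A)$ to the domain is a weak equivalence. All objects are cofibrant, so restricting along it is a weak equivalence of mapping spaces. By Yoneda and (S2), the second fiber is therefore weakly equivalent to $G(\Pi_{\Gamma.A}B)$.

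By naturality of $\mathsf y\to F$, the comparison corresponds to $G$ applied to uncurrying, which is an isomorphism.

For part 3, a section gives a point of $F(\Pi_\Gamma A)$ by part 2. Hence $G(\Pi_\Gamma A)$ is nonempty, and its vertices are closed terms. ∎

Choose inaccessibles $\kappa_0<\kappa_1<\cdots$ with universes $V_k$ as in (S3). We require the site of $\mathcal E$ and all values of $F$ to be $\kappa_0$-small, and $V_k$ to be $\kappa_{k+1}$-small.

We also arrange that the maps $V_k\to V_{k+1}$ classifying the universal fibrations are monomorphisms. To do so, successively replace $V_{k+1}$ by $V_{k+1}\times\Omega^{V_k}$ and pair the classifying map with the singleton map. The new factor is injective, so (S3) still holds.

### 4.3 Represented Types

We now use the internal language of $\mathcal E$. Write $\mathbb U_k:=F\mathsf U_k$. For $A:\mathbb U_k$, write $|A|$ for the fiber of $F$ applied to the generic type. Every operation of $\mathrm T_n$ acts on these objects through $F$, and satisfies its judgmental equations strictly.

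Proposition 4.2 gives
$$|\Sigma AB|\cong\Sigma(a:|A|).\,|B\,a|,\qquad |\Pi AB|\simeq\Pi(a:|A|).\,|B\,a|,\qquad |x=y|\simeq(x=y).\tag{1}$$
The last equivalence holds because $\Sigma y.\,|x=y|$ is contractible by part 1. A special case of the second is $|A\to\mathsf U_k|\simeq(|A|\to\mathbb U_k)$.

A type $X$ of $\mathcal E$ is **represented at level $k$** if it is equipped with some $A:\mathbb U_k$ and an equivalence $X\simeq|A|$. By (1), represented types are closed under $\Pi$, $\Sigma$ and identity types, at the expected levels. The level can be raised by taking a product with a unit type. By univalence, the type of all $X:V_k$ represented at level $k$ is equivalent to $\mathbb U_k$.

## 5 Stratified Parametricity

### 5.1 Relations on the Universes

For $A,A':\mathbb U_k$, we define a type $W_k(A,A')$. Each of its elements has an underlying relation $|A|\to|A'|\to V_k$.

At and above level $n$, put
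$$\begin{aligned}
W_n(A,A')&:=\Sigma(R:|A|\to|A'|\to V_n).\ R\text{ is one-to-one},\\
W_k(A,A')&:=\Sigma(R:|A|\to|A'|\to V_k).\ \Pi a\,a'.\ R\,a\,a'\text{ is represented at level }k\qquad(k>n).
\end{aligned}$$
Univalence of the $V_k$ gives
$$c:W_n(A,A')\simeq(|A|\simeq|A'|),\qquad W_k(A,A')\simeq(|A|\to|A'|\to\mathbb U_k).\tag{2}$$
So for every $k\ge n$, the type $W_k(A,A')$ is represented at level $k+1$. Nothing here requires $\mathbb U_k$ to be univalent.

Below level $n$ we use a descending tower, so that lifts become projections. Start with $Z_n:=W_n$, and put
$$Z_k(A,A'):=\Sigma\big(z:Z_{k+1}({\uparrow}A,{\uparrow}A')\big)(p:A=A').\ c(z)=p^\uparrow,\qquad c(z,p,q):=p.$$
Here $p^\uparrow$ is $\mathsf{ap}_\uparrow\,p$ if $k+1<n$, and is transport along $p$ if $k+1=n$. We call $c(z)$ the *certificate* of $z$. It is *trivial* if it equals $\mathsf{refl}$ or the identity equivalence. By descending induction, $c$ is an equivalence on each $Z_k(A,A')$.

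Let $W_k\subseteq Z_k$ be the subobject on which the underlying relation factors through $V_k\subseteq V_n$. It is the pullback of the fibration $Z_k(A,A')\to W_n(A,A')$, with lifts implicit, along the inclusion of the one-to-one $V_k$-valued relations. That inclusion is an equivalence of types, since both sides are equivalent to $|A|\simeq|A'|$. Hence $W_k$ is a fibration over $\mathbb U_k\times\mathbb U_k$, and
$$c:W_k(A,A')\simeq(A=A')\qquad(k<n).\tag{3}$$

The first projection restricts to a map $W_k\to W_{k+1}$, which will interpret $\uparrow$. For every $k$, the family $W_k$ is $\kappa_{k+1}$-small. For $k<n$, this holds because the tower only adds paths in $\kappa_0$-small types to a one-to-one $V_k$-valued relation.

### 5.2 The Relational Model

We glue $\mathcal E$ to two copies of the syntax, as in [9, 13].

- A context consists of $\Gamma,\Gamma'\in\mathcal C$ and a map $\Gamma^\bullet\to F\Gamma\times F\Gamma'$. Substitutions are the evident commuting triples.
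- A type of level $k$ consists of types $A,A'$ of level $k$ and a map $A^\bullet:\Gamma^\bullet\to W_k$ over $(FA,FA')$. We also write $A^\bullet$ for its underlying relation.
- A term consists of terms $t,t'$ and a section $t^\bullet$ of $A^\bullet(t,t')$.
- Context extension adds $a:|A|$, $a':|A'|$ and $r:A^\bullet(a,a')$.

The arguments of each operation are classified by a fibrant object of $\mathcal E$. For $\Pi$, let $\Theta$ be the context $A:\mathsf U_i,\,B:A\to\mathsf U_j$. The classifying object consists of $\theta,\theta':F\Theta$ and the *related arguments*
$$\theta^\bullet=\big(A^\bullet:W_i(A,A'),\ \ B^\bullet:\Pi a\,a'\,r.\,W_j(B\,a,B'a')\big).$$
We define each operation once on its classifying object. This makes it strictly stable under substitution.

For arguments $\theta$ in a universe $\mathsf U_k$ with $k\le n$, there are *diagonal* related arguments $d(\theta)$ over $(\theta,\theta)$. A type receives its identity relation with trivial certificates. An element receives $\mathsf{refl}$. A family or function receives the witness obtained from these by path induction.

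**Lemma 5.1.** *For each former $\Phi\in\{1,\Pi,\Sigma,\mu\}$ at levels at least $n$, there is a fibrant relation $\Phi^\bullet(\theta^\bullet)$ between $|\Phi\theta|$ and $|\Phi\theta'|$. It interprets the introduction and elimination rules of $\Phi$, with their judgmental equations. Moreover:*

- *(a) It is represented at the level of $\Phi$.*
- *(b) It is $\kappa_j$-small after any base change over which the relations in $\theta^\bullet$ are $\kappa_j$-small.*
- *(c) At level $n$, it is one-to-one.*
- *(d) At level $n$ and at diagonal arguments, it is reflexive.*
- *(e) For identity types, the relation between $p:|x=y|$ and $p':|x'=y'|$, over witnesses $r_x$ and $r_y$, is equivalent to $(p,p')_*r_x=r_y$.*

*Proof.* Inductive families and (e) are treated in §6. The unit type receives the unit relation. For the other two formers, take
$$\begin{aligned}
\Pi^\bullet(f,f')&:=\Pi a\,a'\,(r:A^\bullet(a,a')).\ B^\bullet(r)(f\,a,f'a'),\\
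\Sigma^\bullet(p,p')&:=\Sigma(r:A^\bullet(p.1,p'.1)).\ B^\bullet(r)(p.2,p'.2).
\end{aligned}$$
The term formers and their equations come from the products and sums of $\mathcal E$. Claims (a) and (b) are closure properties, and (d) follows by path induction.

For (c), fix $f$. By (1), the type $\Sigma f'.\,\Pi^\bullet(f,f')$ is equivalent to
$$\Pi a'.\ \Sigma b'.\ \Pi\big((a,r):\Sigma a.\,A^\bullet(a,a')\big).\ B^\bullet(r)(f\,a,b').$$
The inner domain is contractible and $B^\bullet(r)$ is one-to-one, so this type is contractible. For $\Sigma^\bullet$, contract $(p'.1,r)$ and then the remaining pair. The other direction is symmetric in both cases. ∎

**Theorem 5.2 (Abstraction theorem).** *The structure above is a model of $\mathrm T_n$. Consequently every context $\Gamma$ of $\mathrm T_n$ has a fibration $\Gamma^\bullet\to F\Gamma\times F\Gamma$. If $\Gamma\vdash t:A$ with $A$ of level $k$, then for $\gamma^\bullet:\Gamma^\bullet(\gamma,\gamma')$ we have*
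$$A^\bullet(\gamma^\bullet):W_k(A\gamma,A\gamma'),\qquad t^\bullet(\gamma^\bullet):A^\bullet(\gamma^\bullet)(t\gamma,t\gamma').$$
*In particular, the relation of every $A:\mathsf U_n$ is one-to-one.*

*Proof.* **Levels at least $n$.** Classify each relation of Lemma 5.1 by the appropriate $V_k$, using (b). Then (a) or (c) makes it an element of $W_k$. For $k\ge n$, interpret $\mathsf U_k$ by the relation $W_k$, which is represented by (2).

At level $n$ we choose the classifying maps with more care. Let $D$ be the object of tuples $(\theta^\bullet,x,x')$ over which $\Phi^\bullet$ is a fibration. Let $D_j\subseteq D$ be the subobject on which all relations in $\theta^\bullet$ are $V_j$-valued, so that
$$D_0\subseteq\dots\subseteq D_n=D.$$
By (b), we can classify $\Phi^\bullet$ over $D_0$ in $V_0$. By realignment, we can then extend successively to maps $D_j\to V_j$. The resulting operation $\Phi_n^\bullet$ strictly preserves each $V_j$. By (c) and (d), its certificate at diagonal arguments is trivial.

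**Codes in lower universes.** By descending induction we construct $\Phi_k^\bullet$, with arguments and values in $Z_k$, whose certificate at diagonal arguments is trivial.

Take its first component to be $\Phi^\bullet_{k+1}({\uparrow}\theta^\bullet)$. Then it commutes strictly with lifts. We still need
$$p:\Phi\theta=\Phi\theta'\qquad\text{with}\qquad c\big(\Phi^\bullet_{k+1}({\uparrow}\theta^\bullet)\big)=p^\uparrow.$$
For fixed $\theta$, the type of pairs $(\theta',\theta^\bullet)$ is contractible, because the relation of each entry is one-to-one. For type entries this holds because $c$ is an equivalence. For families and functions it follows as in the proof of (c).

We may therefore assume $\theta^\bullet=d(\theta)$. We have ${\uparrow}d(\theta)=d({\uparrow}\theta)$, since the two sides are determined by path induction from the same values. The induction hypothesis then lets us take $p=\mathsf{refl}$, which also maintains the invariant.

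Since $\Phi_n^\bullet$ preserves $V_k$, the operation $\Phi_k^\bullet$ restricts from $Z_k$ to $W_k$.

**The lower universes.** Let $k<n$, and classify the relation $W_k$ in $V_{k+1}$. By (3), it is one-to-one and its certificate is trivial. An element of $Z_{j+1}({\uparrow}A,{\uparrow}A)$ with trivial certificate extends to $Z_j(A,A)$ with certificate $\mathsf{refl}$. Iterating gives an element of $W_{k+1}$ over the code of $\mathsf U_k$. Its image in $W_n$ interprets the type $\mathsf U_k$.

**Function extensionality.** Let $R$ be the relation of a type, and let $(x,h)$ and $(x',h')$ witness that its two sides are contractible. By (e), the relation between these witnesses is equivalent to
$$\Sigma(r_x:R\,x\,x').\ \Pi y\,y'\,(r_y:R\,y\,y').\ (h\,y,h'y')_*r_x=r_y.$$
This type is inhabited if and only if every $R\,y\,y'$ is contractible. So the constant is related to itself as soon as contractibility of all fibers of $B^\bullet$ implies that of all fibers of $\Pi^\bullet$. That implication is function extensionality in $\mathcal E$.

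**Initiality.** The model projects strictly to $\mathcal C\times\mathcal C$. By initiality it receives a morphism from $\mathcal C$, whose composite with the projection is the diagonal. ∎

### 5.3 Back to the Syntax

*Proof of Theorem 3.1.* We reason in $\mathcal E$, with a variable $(\delta,Y,e):F\Delta^+$.

First we construct $\delta'$ and $\delta^\bullet:\Delta^\bullet(\delta,\delta')$, by induction on the signature $\Delta$.

- For an entry $x:S$, the relation $S^\bullet$ is one-to-one, so $x$ is related to some $x'$.
- For an entry $N:S\to\mathsf U_n$, let $\vartheta$ be the equivalence determined by $S^\bullet$. By (1), there is an $N'$ with $N'u'=N(\vartheta^{-1}u')$ for all $u'$. Related $u$ and $u'$ then give $|N\,u|\simeq|N'u'|$, and (2) turns this into the required element of $W_n$.

We do not need $\delta'=\delta$. We only need that $\delta'$ and $\delta^\bullet$ are independent of $Y$ and $e$.

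Write $X$ and $X'$ for the values of the term $X$ at $\delta$ and $\delta'$. We now relate $(Y,e)$ to $(X',\mathrm{id})$ over $\delta^\bullet$. For $r:T^\bullet(t,t')$, put
$$Y^\bullet(r)(y,x'):=X^\bullet(r)(e_t^{-1}y,\ x').$$
This relation is one-to-one.

The underlying functions of $e_t$ and $\mathrm{id}$ are related, because $X^\bullet(r)(x,x')$ implies $Y^\bullet(r)(e_t\,x,x')$. Their proofs of being equivalences are related too. Indeed, these proofs inhabit propositions of level $n$, and a one-to-one relation between two propositions relates any two elements.

Theorem 5.2 applied to $P$ now gives
$$|P(\delta,Y,e)|\simeq|P(\delta',X',\mathrm{id})|.$$
The same construction applies to $(X,\mathrm{id})$ in place of $(Y,e)$, with the same right-hand side. Hence
$$|P(\delta,X,\mathrm{id})|\simeq|P(\delta,Y,e)|.$$
By (1) and Proposition 4.2(3), there is a term $\Delta^+\vdash\tau_0:P[\iota]\simeq P$ of $\mathrm T_n$. Take $\tau:=\tau_0\circ\tau_0[\iota]^{-1}$. ∎

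### 5.4 White Box and Black Box Fundamental Properties

Theorem 3.1 gives a version of the abstraction theorem that is stated entirely in $\mathrm T_n$. As in TTS, a prime denotes a renamed copy.

**Corollary 5.3 (White Box Fundamental Property).** *For each $n$-signature $\Gamma$, there are:*

- *an $n$-signature $⟦\Gamma⟧$ containing two copies of $\Gamma$;*
- *a substitution $\rho:\Gamma\to⟦\Gamma⟧$ that is the identity on both copies;*
- *for each $\Gamma\vdash A:\mathsf U_n$, a term $⟦\Gamma⟧\vdash\mathsf{tr}_A:A\simeq A'$.*

*The context $⟦\cdot⟧$ is empty, and*
$$\begin{aligned}
⟦\Gamma,\,x:T⟧&=⟦\Gamma⟧,\ x,\ x',\ x^\varepsilon:\mathsf{tr}_T\,x=x',\\
⟦\Gamma,\,X:T\to\mathsf U_n⟧&=⟦\Gamma⟧,\ X,\ X',\ X^\varepsilon:\Pi t'.\ X(\mathsf{tr}_T^{-1}t')\simeq X't'.
\end{aligned}$$
*The following hold in $\mathrm T_n$.*

1. *A type $⟦\Gamma⟧\vdash P:\mathsf U_n$ is inhabited whenever $P[\rho]$ is.*
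2. *(Identity extension.) $\mathsf{tr}_A[\rho]=\mathrm{id}$, and this determines $\mathsf{tr}_A$ up to provable equality.*
3. *(Abstraction.) If $\Gamma\vdash t:A$, then $\mathsf{tr}_A\,t=t'$ is provable in $⟦\Gamma⟧$.*

*Proof.* By induction on $\Gamma$, we construct these data and prove the following statement.

> $(*)$ If $\Gamma,\Xi$ is an $n$-signature and $⟦\Gamma⟧,\Xi\vdash P:\mathsf U_n$, with $\Xi$ over the unprimed copy, then $P\simeq P[\rho]$.

Given $(*)$ for $\Gamma$, take $P:=A'$ to obtain an equivalence $A\simeq A'$. Correct it at $\rho$, as at the end of §5.3, to obtain $\mathsf{tr}_A$.

For the empty context, $(*)$ is trivial. For a new entry, extend $\rho$ by $x':=x$ or $X':=X$, with the witness supplied by $\mathsf{tr}_T[\rho]=\mathrm{id}$. Given $P$, let $P_0$ be its instance at
$$(x',x^\varepsilon):=(\mathsf{tr}_T\,x,\mathsf{refl})\qquad\text{or}\qquad(X',X^\varepsilon):=(X\circ\mathsf{tr}_T^{-1},\mathrm{id}).$$
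Then $P\simeq P_0$. In the first case this is path induction. In the second it is Theorem 3.1 with $\Delta:=⟦\Gamma⟧,X,\Xi$.

The induction hypothesis, with the new unprimed variable added to $\Xi$, gives $P_0\simeq P_0[\rho]$. Substituting $\rho$ in the first equivalence gives $P[\rho]\simeq P_0[\rho]$. Together these prove $(*)$.

Part 1 follows from $(*)$. The equations needed for uniqueness in part 2, and for part 3, hold after substituting $\rho$. They therefore follow from part 1. ∎

Part 1 also recovers the usual clause for products, up to equivalence:
$$(\mathsf{tr}_{\Pi AB}\,f=f')\ \simeq\ \Pi a\,a'\,(a^\varepsilon:\mathsf{tr}_A\,a=a').\ \mathsf{tr}_B(f\,a)=f'a'.$$
At $\rho$, contracting $(a',a^\varepsilon)$ reduces this to function extensionality.

**Corollary 5.4 (Black Box Fundamental Property).** *Let $\Gamma$ be an $n$-signature and $\Gamma\vdash A:\mathsf U_n$ in $\mathrm T_n$. Let $\sigma$ instantiate $⟦\Gamma⟧$ in any extension of $\mathrm T_n$. Then every term of $A[\sigma]$ in that extension transports to a term of $A'[\sigma]$.*

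*Proof.* Apply $\mathsf{tr}_A[\sigma]$. ∎

The instantiation and the transported proof may thus use UIP, global choice, impredicativity or full cumulativity.

### 5.5 The Limits of Transport

**Proposition 5.5.**

1. *The conclusion of Theorem 3.1 for all $P:\mathsf U_{n+1}$ implies univalence of $\mathsf U_n$, and fails in $\mathrm T_n$.*
2. *Theorem 3.1 fails if $\Delta$ may contain a variable $Q:\mathsf U_n\to\mathsf U_n$.*
3. *Over the other rules of $\mathrm T_n$, the conclusion of Theorem 3.1 implies function extensionality for $\mathsf U_n$.*

*Proof.* For part 1, take type variables $X,Y$ and $P:=\Sigma(p:X=Y).\ \mathsf{idtoeqv}\,p=e$. Since $P[\iota]$ is inhabited, so is $P$. Then $\Sigma Y.\,X\simeq Y$ is a retract of the contractible type $\Sigma Y.\,X=Y$, which gives univalence. In the model of Proposition 2.1, the codes $(1,0)$ and $(1,1)$ are equivalent and distinct.

For part 2, take $P:=Q\,Y$. In the same model, let $Q$ send one of these two codes to an empty type and the other to an inhabited type.

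For part 3, take a variable $T:\mathsf U_n$, the family $X:=\lambda t.\,1$, and $P:=\mathsf{isContr}(\Pi t.\,Y\,t)$. The $\eta$-rules inhabit $P[\iota]$. Every family of contractible types is pointwise equivalent to $X$. ∎

## 6 Stratified Parametricity for Inductive Types

It remains to prove Lemma 5.1 for $\mu$. The inductive types of $\mathcal E$ are unsuitable, since $F$ need not preserve them. We instead take the relation from the syntax, where its eliminator computes up to a path, and then make the computation strict.

### 6.1 Inductive Algebras

Fix a represented specification $(I,A,s,B,t)$ in $\mathcal E$. An *algebra* is a family $N$ over $I$ with an operation of the type of $\mathsf{con}$. A *displayed algebra* over $N$ is a motive together with methods for the eliminator.

Call $N$ **inductive** if it is represented and, internally and for each level, every displayed algebra with represented fibers has a section that commutes with the constructors up to a path. By univalence, this notion is invariant under equivalences of specifications and of algebras.

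**Lemma 6.1.**

1. *The algebra $|\mu|$ is inductive. Every specification represented at level $k$ has a $\kappa_0$-small inductive algebra represented at level $k$.*
2. *A map between inductive algebras that commutes with the constructors up to a path is an equivalence.*

*Proof.* Let $\Theta\in\mathcal C$ be the context of specifications of a given shape and given levels. Apply (1) and univalence entry by entry. This shows that the type of represented specifications is equivalent to $F\Theta$.

In the same way, represented displayed algebras over $|\mu|$ correspond to the elements of $F(\Theta,\text{motive},\text{methods})$ over the given specification. The image under $F$ of the eliminator provides the section, and its computation rule provides the path. This proves part 1.

For part 2 we use the standard argument [2]. Recursion gives an algebra map in the opposite direction. Induction shows that both composites are homotopic to the identity. The motives are identity types of represented types, so they are represented. ∎

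### 6.2 Making Computation Strict

An algebra map is *strict* if it commutes with the constructors as a morphism of the category $\mathcal E$.

**Lemma 6.2.** *Let $M$ be an algebra for a specification over an object of $\mathcal E$. There is a strict algebra map $M^\sharp\to M$ that is a trivial fibration and has the following properties after any base change.*

1. *Every strict algebra map $Q\to M^\sharp$ that is a trivial fibration has a strict algebra section.*
2. *$M^\sharp$ is $\kappa_j$-small if the specification and $M$ are.*

*Proof.* We use a W-type with reductions, in the sense of Swan [15].

For $N\to M$, the polynomial functor of the specification gives an object $\mathsf PN\to\mathsf PM\to M$. Let $N^+$ be the partial map classifier of $N$ in $\mathcal E/M$. The cofibrations are the monomorphisms, so $N\to M$ is a trivial fibration exactly when the inclusion $N\to N^+$ has a retraction over $M$.

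The functor $HN:=\mathsf PN+N^+$ is pointed by that inclusion. An algebra for this pointed endofunctor is a strict algebra over $M$ with such a retraction. The functor $H$ preserves $\lambda$-filtered colimits for any regular $\lambda$ larger than the site and the arities. So Kelly's transfinite sequence [12], which is built from $H$ and colimits, reaches an initial algebra $M^\sharp$ at stage $\lambda$. Base change preserves $H$ and colimits, and therefore preserves $M^\sharp$.

For part 1, the inclusion $Q\to Q^+$ is a monomorphism, so it lifts against $Q\to M^\sharp$. This gives a retraction $Q^+\to Q$ lying over the retraction of $M^\sharp$. Then $Q\to M^\sharp$ is a map of $H$-algebras, and initiality gives a section.

For part 2, change base to a representable presheaf. All the data then have cardinality below $\kappa_j$, so we can take $\lambda<\kappa_j$. Since $\kappa_j$ is inaccessible, every stage up to $\lambda$ has cardinality below $\kappa_j$. ∎

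### 6.3 Inductive Families

*Proof of Lemma 5.1 for $\mu$.* Given two related specifications, form the *relational specification* prescribed by ordinary parametricity [4].

- Its indices are tuples $(i,i',r_i,w,w')$, with $w:|\mu\,i|$ and $w':|\mu'i'|$.
- Its constructor arguments are tuples $(a,a',r_a,f,f')$, where $f$ and $f'$ are the recursive arguments on the two sides. The resulting index is
$$\big(s\,a,\ s'a',\ s^\bullet r_a,\ \mathsf{con}(a,f),\ \mathsf{con}(a',f')\big).$$
- Its recursive positions are triples $(b,b',r_b)$, with index
$$\big(t\,a\,b,\ t'a'b',\ t^\bullet r_a\,r_b,\ f\,b,\ f'b'\big).$$

This specification is represented at the level of $\mu$. Let $M$ be its inductive algebra from Lemma 6.1, and put $\mu^\bullet:=M^\sharp$. Its constructor interprets $\mathsf{con}$. It is equivalent to $M$, so it is inductive and (a) holds. Lemma 6.2 gives (b).

**The eliminator.** Work over the object that classifies related specifications, motives $P^\bullet$ and methods $m^\bullet$. Let $x:\mu^\bullet$ lie over $(w,w')$, and put
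$$D(x):=P^\bullet(x)(\mathsf{elim}\,w,\ \mathsf{elim}\,w').$$
This family is represented. The two syntactic eliminators compute strictly, so $m^\bullet$ makes $D$ a displayed algebra. Write $m_D$ for its method. We need a section that commutes strictly with $m_D$.

Inductivity gives a section $\sigma$ with paths
$$h:\sigma(\mathsf{con}(\bar a,g))=m_D(\bar a,g,\sigma\circ g).$$
Put $Q(x):=\Sigma(y:D(x)).\ \sigma\,x=y$. Make $Q$ a displayed algebra by sending hypotheses $(u\,b,q\,b):Q(g\,b)$ to
$$\big(m_D(\bar a,g,u),\ \ h\cdot\mathsf{ap}_{m_D(\bar a,g,-)}(\mathsf{funext}\,q)\big).$$
The fibers of $Q$ are contractible, so $Q\to M^\sharp$ is a trivial fibration. By Lemma 6.2, it has a strict section. The projection $Q\to D$ is strict by construction. The composite interprets the eliminator and its computation rule.

**Claim (c).** At level $n$, the relations $I^\bullet$, $A^\bullet$ and $B^\bullet$ are one-to-one. Their total spaces form a specification $S$ whose projections to the two given specifications are equivalences. So both $|\mu|$ and $|\mu'|$ can be regarded as inductive $S$-algebras.

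Put
$$N(i,i',r_i):=\Sigma w\,w'.\ \mu^\bullet(i,i',r_i,w,w').$$
Since $B^\bullet$ is one-to-one, a family of elements of $N$ indexed by $(b,b',r_b)$ is equivalent to a triple consisting of $f$, $f'$ and a family of witnesses in $\mu^\bullet$. Thus $N$ is an $S$-algebra. Its displayed algebras and their sections correspond, by currying, to those of $\mu^\bullet$. Hence $N$ is inductive.

The projections from $N$ to $|\mu|$ and to $|\mu'|$ are algebra maps. By Lemma 6.1, they are equivalences. This says exactly that $\mu^\bullet$ is one-to-one.

**Claim (d).** At diagonal arguments, we prove $\mu^\bullet(i,i,\mathsf{refl},w,w)$ by induction on $w$, which is allowed by (a). For $w=\mathsf{con}(a,f)$, apply the relational constructor to $(a,a,\mathsf{refl},f,f)$. Its premises follow from the induction hypotheses by path induction on $r_b$.

**Claim (e).** For identity types, the relational specification has one constructor, with a contractible argument type and no recursive premise. By inductivity, the total space of $\mu^\bullet$ is contractible. So its fiber at $(y,y',r_y,p,p')$ is equivalent to the type of paths from $(x,x',r_x,\mathsf{refl},\mathsf{refl})$ to that index. Contracting the pairs $(y,p)$ and $(y',p')$ leaves $(p,p')_*r_x=r_y$. ∎

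## 7 Related Work

**Type theories.** TTS [16] introduced univalent parametricity and the distinction between white box and black box transport. With univalence, they obtain an explicit translation that treats all universes at once. Corollary 5.3 replaces univalence by function extensionality and treats one universe at a time. Proposition 5.5 shows that a level restriction is unavoidable.

TTS also suggest that homotopical inverse diagrams [10] can interpret a universe only when it is univalent. Proposition 2.1 supports this for relations inside the syntax, where function extensionality does not suffice. Theorem 5.2 shows that the obstruction disappears when the relations are only required to be equivalent to syntactic types.

Bocquet's external univalence [5] is the closest earlier result. It applies to a broad class of second-order generalized algebraic theories, which we do not consider. For type theory, it concerns Tarski universes without a coding function, and he observes that with a coding function his property implies univalence. We keep the coding function and bound the level of the statement instead.

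**Proof transfer.** The idea of giving different universes different strengths of relation comes from Trocq [8]. That framework also handles relations weaker than equivalences, and it is implemented. Plante et al. [18] explain proof repair through algebra isomorphisms, without univalence. They study the data that drive repair, whereas our result concerns all statements definable at a given level.

**Semantic techniques.** Gluing and realignment are standard [9, 13, 14]. Gluing along a homotopical global sections functor is the method of Kapulkin and Sattler's announced proof of homotopy canonicity; see also Bocquet [6]. Essentially representable simplicial presheaves are used by Kapulkin and Szumiło [11] and by Cherradi [7], and Proposition 4.2 is a variant of their Yoneda embeddings. Lemma 4.1 is in the spirit of the pro-object resolutions of Barnea and Schlank [3].

## 8 Conclusion

For statements in $\mathsf U_n$ over an $n$-signature of $\mathrm T_n$, transport across equivalences needs function extensionality and no other axiom. The same principle for statements in $\mathsf U_{n+1}$ implies univalence.

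Two questions remain open. We do not know whether statements may use cumulativity above $\mathsf U_n$, since our proof gives no lift $W_n\to W_{n+1}$ that commutes with the type formers. Also, the transport terms can be found by enumerating derivations, but we give no bound on their size. By Proposition 2.1, a practical algorithm will have to depart from the usual structural clauses.
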